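\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}

\title{Condition Numbers Multiply in the Barzilai-Borwein Proximal Gradient Method for Multiobjective Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barzilai-Borwein proximal gradient method for multiobjective optimization (BBPGMO) scales each objective by its own secant curvature, so that the objectives do not slow one another down. We determine how much interference remains. If the objectives have condition numbers $\kappa_1\ge\kappa_2\ge\dots\ge\kappa_m$, the worst-case iteration complexity of BBPGMO with Armijo line search is $\Theta(\kappa_1\kappa_2\log(1/\varepsilon))$. The two largest condition numbers multiply, while the other ones and the number of objectives play no role. This improves the known cubic bound and disproves a conjectured linear one. The lower bound is attained by two smooth objectives in the plane. Quadratic dependence also occurs on an open set of quadratic problems and starting points, where the unscaled method has linear dependence, and no max-type nonmonotone line search of fixed memory removes it. Finally, we modify the scaling rule to obtain linear dependence with one subproblem per iteration.
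\end{abstract}

\section{Introduction}
A multiobjective optimization problem asks for a point at which no objective can be decreased without increasing another. Descent methods look for such a point by solving a small subproblem for a common descent direction and then searching along it. This approach includes the steepest descent method of Fliege and Svaiter \cite{FS} and the proximal gradient method (PGMO) of Tanabe, Fukuda and Yamashita \cite{TFY19}. The latter applies to the composite problem
\begin{equation}\tag{MCOP}\label{MCOP}
\min_{x\in\R^n}F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m.
\end{equation}
Throughout, $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, and $g_i$ is proper, closed and convex. We order the condition numbers $\kappa_i=L_i/\mu_i$ so that $\kappa_1\ge\dots\ge\kappa_m$, and put $\kappa_2=1$ if $m=1$.

The linear rate of PGMO is governed by $\max_iL_i/\min_i\mu_i$ \cite{TFY23}, which can be large even when every $\kappa_i$ is small. To remove this imbalance, Chen, Tang and Yang divided each objective by its own Barzilai-Borwein quotient \cite{BB}, first for smooth problems \cite{BBD} and then for \eqref{MCOP} \cite{CTY}. For the resulting method with Armijo line search, BBPGMO, they proved that a merit function contracts by a factor $1-c/\kappa_1^3$ \cite[Theorem 4.3]{CTY}. The same cubic order appears for a variable metric version \cite[Theorem 5.3]{VM}. The constant scalings $\mu_i$ and $L_i$ both give $1-c/\kappa_1$, and the secant quotients lie between them. The authors therefore conjectured the factor $1-c/\kappa_1$ for BBPGMO itself \cite[Remark 4.3]{CTY}. Their later one-step estimate \cite[Theorem 5.1]{SPG} yields $1-c/\kappa_1^2$, for a merit function that changes with the scaling from one iteration to the next.

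Less is known about lower bounds. Sampaio \cite{Sam} obtains lower bounds for classes of multiobjective methods by embedding a hard scalar problem. For a single quadratic, the worst-case rate of the Barzilai-Borwein method is that of steepest descent \cite{LS,YY}, and merely linear convergence can occur on open sets \cite{LJH}. None of these results involves an interaction between separately scaled objectives. This leaves a natural question: \emph{once every objective has its own scaling, how do the individual condition numbers combine?} Our answer has three parts.

(i) The worst-case complexity of BBPGMO is $\Theta(\kappa_1\kappa_2\log(1/\varepsilon))$, with constants that depend only on the two line search parameters (Theorem \ref{main}). The upper bound covers all of \eqref{MCOP}. The lower bound uses $n=2$ and $g=0$. Thus the conjectured order is correct precisely when $\kappa_2$ stays bounded.

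(ii) The slowdown is robust. For four quadratics in $\R^4$ with the same spectrum and condition number at most $\kappa$, the method needs order $\kappa^2\log(1/\varepsilon)$ iterations from an open set of starting points, also after a perturbation of the data (Theorem \ref{open}). On these problems PGMO needs only $O(\kappa\log(1/\varepsilon))$ iterations. Quadratic dependence persists under the max-type nonmonotone line search with any fixed memory (Theorem \ref{nonmono}).

(iii) If the outcome of each line search is fed back into the scaling, the factor $\kappa_2$ disappears (Theorem \ref{repair}). The adaptive method of \cite{CTY} also has linear dependence, but it solves a new subproblem at each backtracking step. The modified method does not.

Section \ref{s2} fixes notation, and Section \ref{s3} recalls the method and its basic properties. Section \ref{s4} proves the matching bounds. Quadratic objectives are treated in Section \ref{s5} and the modified rule in Section \ref{s6}. We close with some open questions.

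\section{Preliminaries}\label{s2}
We write $[m]=\{1,\dots,m\}$ and $r_+=\max\{r,0\}$, and $\preceq$ is the componentwise order. A point $x^*$ is a \emph{Pareto solution} if $F(y)\preceq F(x^*)$ implies $F(y)=F(x^*)$. The assumptions on $f_i$ mean that
\[
\frac{\mu_i}2\nm{y-x}^2\le f_i(y)-f_i(x)-\ip{\nabla f_i(x),y-x}\le\frac{L_i}2\nm{y-x}^2\qquad\text{for all }x,y .
\]
The constants need not be the best possible. For $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_m)$, let $\mathcal C(\boldsymbol\kappa)$ be the class of problems \eqref{MCOP}, in any dimension, with given constants $\mu_i>0$ and $L_i=\kappa_i\mu_i$. Following \cite{CTY}, we use the merit function
\[
u_0^\mu(x)=\sup_{y}\min_{i\in[m]}\frac{F_i(x)-F_i(y)}{\mu_i}.
\]

\section{BBPGMO: the method and its basic properties}\label{s3}
\subsection{The method}
Fix $\sigma,\gamma\in(0,1)$ and put $c_0=\min\{1,2\gamma(1-\sigma)\}$. Choose $x^0$ with $F(x^0)$ finite and $x^{-1}\ne x^0$. Given scalings $\alpha_i^k>0$, define
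\[
\psi_i^k(d)=\ip{\nabla f_i(x^k),d}+g_i(x^k+d)-g_i(x^k),\qquad \Psi_k(d)=\max_{i\in[m]}\frac{\psi_i^k(d)}{\alpha_i^k}.
\]
The direction $d^k$ minimizes $\Psi_k(d)+\frac12\nm d^2$. The next iterate is $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
\begin{equation}\label{armijo}
F_i(x^k+td^k)\le F_i(x^k)+\sigma t\,\psi_i^k(d^k)
\end{equation}
for every $i$. We say that objective $i$ \emph{accepts} $t$ if \eqref{armijo} holds, and \emph{rejects} it otherwise. BBPGMO \cite[Algorithm 4]{CTY} takes $\alpha_i^k=\beta_i^k$, where
\[
\beta_i^k=\frac{\ip{\nabla f_i(x^k)-\nabla f_i(x^{k-1}),x^k-x^{k-1}}}{\nm{x^k-x^{k-1}}^2}\in[\mu_i,L_i].
\]
As in the strongly convex analysis of \cite{CTY}, the safeguarding interval $[\alpha_{\min},\alpha_{\max}]$ is assumed to contain every $[\mu_i,L_i]$, so it has no effect. If $d^k=0$, we keep $x^k$ and $\alpha^k$ fixed from then on, with stepsize $1$.

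\subsection{Directions and stepsizes}
The next lemma is standard (see \cite{TFY19,CTY}). Put $\theta_k=-\Psi_k(d^k)$.

\begin{lemma}\label{basic}
For any positive scalings, we have the following.
\begin{itemize}
\item[(i)] $\Psi_k(e)\ge-\theta_k-\ip{d^k,e}+\nm{d^k}^2$ for all $e\in\R^n$. In particular, $\theta_k\ge\nm{d^k}^2$, with equality if $g=0$.
\item[(ii)] Objective $i$ accepts every $t\le\min\{1,2(1-\sigma)\alpha_i^k/L_i\}$. If it rejects a stepsize, it rejects all larger ones.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The inequality says that $-d^k\in\partial\Psi_k(d^k)$. For the second claim take $e=0$, and if $g=0$ take also $e=2d^k$.

(ii) For $t\le1$ we have $F_i(x^k+td^k)-F_i(x^k)\le t\psi_i^k(d^k)+\frac12L_it^2\nm{d^k}^2$, and $\psi_i^k(d^k)\le-\alpha_i^k\nm{d^k}^2$ by (i). This gives the first claim. The second holds because the difference of the two sides of \eqref{armijo} is convex in $t$ and vanishes at $0$.
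\end{proof}

Two further observations will be used to verify the examples.

\begin{lemma}\label{kkt}
Let $g=0$.
\begin{itemize}
\item[(i)] Let $\emptyset\ne S\subset[m]$ and $v=\sum_{i\in S}\nu_i\nabla f_i(x^k)$ with $\nu_i\ge0$. Suppose that $\ip{\nabla f_i(x^k),v}\ge\alpha_i^k$ for all $i$, with equality for $i\in S$. Then $d^k=-v/\nm v^2$, and $\ip{\nabla f_i(x^k),d^k}=-\alpha_i^k\nm{d^k}^2$ for $i\in S$.
\item[(ii)] Suppose that a run of BBPGMO satisfies $\ip{x^k,d^k}\le-\nm{d^k}^2$ and $t_k\le2(1-\sigma)$ for all $k$. Then the run is unchanged when copies of $\frac12\nm x^2$ are appended as further objectives.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $d=-v/\nm v^2$. Every $i\in S$ attains the maximum in $\Psi_k(d)=-\nm d^2$. The numbers $\lambda_i=\nu_i\alpha_i^k/\nm v^2$ sum to $1$, and $-d=\sum_{i\in S}\lambda_i\nabla f_i(x^k)/\alpha_i^k$. Hence $-d\in\partial\Psi_k(d)$.

(ii) The new objectives have scaling $1$. They can only increase $\Psi_k$, and they leave $\Psi_k(d^k)=-\nm{d^k}^2$ unchanged, so $d^k$ is still the minimizer. They accept $t_k$ by Lemma \ref{basic}(ii).
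\end{proof}

\section{Convergence rates analysis}\label{s4}
\subsection{Linear convergence}
We begin with an inequality that holds for general scalings. As in the quasi-Fej\'er argument of \cite[Theorem 4.2]{CTY}, a possible increase of the distance is paid for by the decrease of the objectives. Let $\Gamma_k=\max_i\alpha_i^k/\mu_i$ and
\[
r_k(y)=\tfrac12\nm{x^k-y}^2,\qquad h_k(y)=\min_{i\in[m]}\frac{F_i(x^k)-F_i(y)}{\mu_i},\qquad V_k(y)=r_k(y)+\frac{h_k(y)}\sigma .
\]

\begin{lemma}\label{lyap}
Assume that $\alpha_i^k\ge\mu_i$ for all $i,k$ and that $\sum_kt_k/\Gamma_k=\infty$. Then $\{x^k\}$ converges to a Pareto solution $x^*$, and
\[
V_k(x^*)\le\frac5\sigma\,u_0^\mu(x^0)\prod_{s<k}\Big(1-\frac{\sigma t_s}{\Gamma_s}\Big),\qquad u_0^\mu(x^k)\le\frac{\Gamma_k^2}{t_k}V_k(x^*).
\]
\end{lemma}
\begin{proof}
Let $F(y)\preceq F(x^k)$ and $e=y-x^k$, and omit the argument $y$. Strong convexity gives $\psi_i^k(e)\le-\mu_i(h_k+r_k)$, so $\Psi_k(e)\le-(h_k+r_k)/\Gamma_k$. By Lemma \ref{basic}(i),
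\begin{equation}\label{key}
-\ip{d^k,e}\le-\frac{h_k+r_k}{\Gamma_k}+\theta_k-\nm{d^k}^2 .
\end{equation}
Since $t_k\le1$, it follows that
\[
r_{k+1}=r_k-t_k\ip{d^k,e}+\tfrac12t_k^2\nm{d^k}^2\le r_k-\frac{t_k}{\Gamma_k}(h_k+r_k)+t_k\theta_k .
\]
On the other hand, \eqref{armijo} and $\psi_i^k(d^k)\le-\mu_i\theta_k$ give
\begin{equation}\label{hdec}
h_{k+1}\le h_k-\sigma t_k\theta_k .
\end{equation}
Combining these and using $h_k+r_k\ge\sigma V_k$, we obtain $V_{k+1}\le(1-\sigma t_k/\Gamma_k)V_k$.

The values $F(x^k)$ are nonincreasing and $F_1$ is coercive, so $\{x^k\}$ has an accumulation point $x^*$. Lower semicontinuity gives $F(x^*)\preceq F(x^k)$ for all $k$. For every $y$ with $F(y)\preceq F(x^*)$ we now have $V_k(y)\to0$, and hence $x^k\to y$. Therefore $x^k\to x^*$, and $x^*$ is a Pareto solution.

Clearly $h_0(x^*)\le u_0^\mu(x^0)$. Taking $y=(x^0+x^*)/2$ in the definition of $u_0^\mu(x^0)$ and using strong convexity gives $r_0(x^*)\le4u_0^\mu(x^0)$. This proves the first estimate.

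For any $y$ with $F(y)\preceq F(x^k)$, inequality \eqref{key} yields
\[
h_k(y)\le\Gamma_k(\theta_k-\nm{d^k}^2)+\Gamma_k\ip{d^k,e}-\tfrac12\nm e^2\le\Gamma_k(\theta_k-\nm{d^k}^2)+\tfrac12\Gamma_k^2\nm{d^k}^2\le\Gamma_k^2\theta_k .
\]
Thus $u_0^\mu(x^k)\le\Gamma_k^2\theta_k$. Finally, \eqref{hdec} with $y=x^*$ gives $t_k\theta_k\le V_k(x^*)$.
\end{proof}

\begin{theorem}\label{upper}
Assume that $\alpha_i^k\in[\mu_i,L_i]$ for all $i,k$, as is the case for BBPGMO. Let $\varrho=1-\sigma c_0/(\kappa_1\kappa_2)$. Then we have the following.
\begin{itemize}
\item[(i)] The iterates converge to a Pareto solution $x^*$, and $\nm{x^k-x^*}^2\le\frac{10}\sigma\varrho^k\,u_0^\mu(x^0)$.
\item[(ii)] $u_0^\mu(x^k)\le\frac{5\kappa_1^2\kappa_2}{\sigma c_0}\varrho^k\,u_0^\mu(x^0)$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\Gamma_k\le\kappa_1$, by Lemma \ref{lyap} it suffices to show that $t_k/\Gamma_k\ge c_0/(\kappa_1\kappa_2)$. This is clear if $t_k=1$. Otherwise some objective $j$ rejects $t_k/\gamma$, so $t_k\ge c_0\alpha_j^k/L_j$ by Lemma \ref{basic}(ii). If $i$ attains the maximum in $\Gamma_k$, then
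\begin{equation}\label{two}
\frac{t_k}{\Gamma_k}\ge c_0\,\frac{\alpha_j^k}{L_j}\,\frac{\mu_i}{\alpha_i^k}.
\end{equation}
The right side equals $c_0/\kappa_i$ if $i=j$, and is at least $c_0/(\kappa_i\kappa_j)$ if $i\ne j$.
\end{proof}

\begin{remark}
Inequality \eqref{two} shows what a slow iteration looks like. One objective has a large scaling and shortens the direction. A different one has a small scaling, meets a large curvature, and shortens the stepsize. The secant rule reacts to this at the next iteration, so a lower bound requires the objectives to keep exchanging roles.
\end{remark}

\subsection{Lower bounds}
We seek problems with $g=0$ whose objectives are all minimized at $x^*=0$, and runs for which
\begin{equation}\label{slow}
\nm{x^k}^2\ge\tfrac14(1-\vartheta)^{2k}u_0^\mu(x^0)>0\qquad\text{for all }k\ge0 .
\end{equation}

\begin{proposition}\label{plane}
There are constants $\kappa_*$ and $C_1$, depending only on $\sigma$ and $\gamma$, with the following property. If $m\ge2$ and $\kappa_2\ge\kappa_*$, then some run of BBPGMO on a problem in $\mathcal C(\boldsymbol\kappa)$ with $n=2$ and $g=0$ satisfies \eqref{slow} with $\vartheta=C_1/(\kappa_1\kappa_2)$.
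\end{proposition}
\begin{proof}
\emph{Step 1: the objectives.} Fix an integer power $q$ of $\gamma$ with $q(1-\gamma)\ge3$, and let $p=8\gamma(1-\sigma)q$. For $i=1,2$, choose $\eta_i\in[12/\kappa_i,12/(\gamma\kappa_i))$ such that $p\eta_i$ is an integer power of $\gamma$. Put $\delta=4p\eta_1\eta_2$ and
\begin{align*}
f_1(x)&=\tfrac12(x_1-2x_2)^2+\tfrac12x_2^2+\tfrac1{2\eta_1}(-x_2-q\delta x_1)_+^2,\\
f_2(x)&=\tfrac12(x_1+2x_2)^2+\tfrac12x_2^2+\tfrac1{2\eta_2}(x_2-q\delta x_1)_+^2 .
\end{align*}
All limits below are taken as $\eta=(\eta_1,\eta_2)\to0$, with no restriction on $\eta_1/\eta_2$. The quadratic parts have eigenvalues $3\pm2\sqrt2\in(\frac16,6)$. For small $\eta$, therefore, $f_i$ is $\frac16$-strongly convex and $\frac2{\eta_i}$-smooth, and $2/\eta_i\le\kappa_i/6$.

Call the half-plane in which the last term of $f_i$ is positive \emph{wall $i$}. The reflection $x_2\mapsto-x_2$ exchanges the two objectives together with $\eta_1$ and $\eta_2$. By homogeneity, a positive multiple of a run is a run. We first construct an orbit with prescribed stepsizes, and then show that the line search selects them.

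\emph{Step 2: one iteration.} Normalize $x_1=1$, and describe the current point and scalings by a state $(y,\phi,a)$:
\[
x=(1,\delta y),\qquad\beta_1=\frac\phi{5\eta_1},\qquad\beta_2=\frac a5 .
\]
Wall 1 corresponds to $y<-q$ and wall 2 to $y>q$. For $y<q$,
\[
\nabla f_1(x)=(1-2\delta y,\,-2+5\delta y)-4p\eta_2(-y-q)_+(q\delta,1),\qquad\nabla f_2(x)=(1+2\delta y,\,2+5\delta y).
\]
Let $v$ solve $\ip{\nabla f_i(x),v}=\beta_i$ for $i=1,2$. Then $\eta_1v\to\frac\phi{20}(2,-1)$. Since $(2,-1)=\frac54(1,-2)+\frac34(1,2)$, Lemma \ref{kkt}(i) applies with $S=\{1,2\}$ and gives
\[
d=4\eta_1\hat d,\qquad\hat d\to(-2,1)/\phi .
\]
A stepsize $t=p\eta_2\tau$ produces the step $td=\delta\tau\hat d$. The new value of $y$ is
\[
y^+=\frac{y+\tau\hat d_2}{1+\delta\tau\hat d_1}\to y+\frac\tau\phi .
\]
If $\varphi_i$ is the fraction of this step that lies in wall $i$, the new secant quotients are
\begin{equation}\label{secant}
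\beta_i^+=\frac{(\hat d_1\mp2\hat d_2)^2+\hat d_2^2}{\nm{\hat d}^2}+\frac{\varphi_i}{\eta_i}\,\frac{(\hat d_2\pm q\delta\hat d_1)^2}{\nm{\hat d}^2},
\end{equation}
with upper signs for $i=1$. The first term tends to $\frac{17}5$ for $i=1$ and to $\frac15$ for $i=2$. The last fraction tends to $\frac15$.

\emph{Step 3: a periodic orbit.} Start near $Z_A=(-q-1,\frac12,17)$, and use the coordinates $r=-y-q$ and $s=r/\phi$. Take a step with $\tau=q$. In the limit it increases $y$ by $qs/r$, which is close to $2q$, so it leaves wall 1 and stops before wall 2. By \eqref{secant}, the new state tends to
\[
\big(y+qs/r,\ r^2/(qs),\ 1\big),\quad\text{which is close to}\quad Z_B=\big(q-1,\tfrac1{2q},1\big).
\]
Next take a step with $\tau=1/q$. In the limit it increases $y$ by $s/r^2$, which is close to $2$, so it enters wall 2 and does not meet wall 1. Then reflect, and read off the state for the problem with parameters $(\eta_2,\eta_1)$.

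This defines a map $H_{\eta_1,\eta_2}$. The formulas of Step 2 show that it is rational in the state and in $\eta$, with denominators that do not vanish at $(Z_A,0)$. It is thus smooth near that point, and
\[
H_{0,0}(r,s,a)=\Big(\frac{qs}r+\frac s{r^2}-r-2q,\ \frac s{r^2},\ 17\Big).
\]
The state $Z_A$, that is $(r,s,a)=(1,2,17)$, is a fixed point. The derivative there is $J\oplus0$, where
\[
J=\begin{pmatrix}-2q-5&q+1\\-4&1\end{pmatrix},\qquad\det(J-I)=4(q+1),\qquad\det(J+I)=-4 .
\]
So $1$ is not an eigenvalue of $J^2\oplus0$. By the implicit function theorem, $H_{\eta_2,\eta_1}\circ H_{\eta_1,\eta_2}$ has a fixed point for all small $\eta$, and this point tends to $Z_A$. It gives an orbit with $x^{k+4}=\rho x^k$ for some $\rho>0$. With $x^{-1}=x^3/\rho$, the initial scalings are the secant quotients of $(x^{-1},x^0)$.

\emph{Step 4: the line search.} By symmetry it suffices to check the two steps above. The prescribed stepsizes are powers of $\gamma$ and tend to $0$. Objective 1 accepts them, since by Lemma \ref{basic}(ii) it accepts all $t\le(1-\sigma)\phi/5$. For objective 2, condition \eqref{armijo} reads
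\[
f_2(x+td)-f_2(x)-t\ip{\nabla f_2(x),d}\le(1-\sigma)t\beta_2\nm d^2 .
\]
The point $x$ lies outside wall 2. After multiplication by $2\eta_2/\delta^2$, the left and right sides tend to
\[
\Big(y+\frac\tau\phi-q\Big)_+^2\qquad\text{and}\qquad\frac{\tau a}{4\gamma q\phi^2}.
\]
For the prescribed stepsizes and the next larger trial stepsizes, these limits are as follows.
\[
\begin{array}{c|c|c|c|c}
\text{state}&\tau&\text{left}&\text{right}&\text{outcome}\\\hline
Z_A&q&0&17/\gamma&\text{accepted}\\
Z_A&q/\gamma&(2q(1-\gamma)-\gamma)^2/\gamma^2>25/\gamma^2&17/\gamma^2&\text{rejected}\\
Z_B&1/q&1&1/\gamma&\text{accepted}\\
Z_B&1/(q\gamma)&(2-\gamma)^2/\gamma^2&1/\gamma^2&\text{rejected}
\end{array}
\]
All four comparisons are strict, so they hold for small $\eta$. By Lemma \ref{basic}(ii), the orbit is a run of BBPGMO.

\emph{Step 5: the rate.} Each step multiplies $x_1$ by $1+\delta\tau\hat d_1$, where $\tau\hat d_1$ tends to $-4q$ or $-4$. Hence $x_1^k\ge(1-5q\delta)^k$, and $5q\delta\le2880pq/(\gamma^2\kappa_1\kappa_2)$. Moreover $u_0^\mu(x^0)\le6f_1(x^0)\to3$. This proves \eqref{slow} for $m=2$. In Step 2 we have $\ip{x,d}/\eta_1\to-8/\phi$, whereas $\nm d^2=O(\eta_1^2)$. So Lemma \ref{kkt}(ii) allows us to append $m-2$ copies of $\frac12\nm x^2$.
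\end{proof}

When $\kappa_2$ is bounded, the classical zigzag orbit (see \cite{LS,YY}) suffices, after an adjustment for the line search.

\begin{proposition}\label{zigzag}
If $\kappa_1>2/c_0$, then some run of BBPGMO on a problem in $\mathcal C(\boldsymbol\kappa)$ with $n=2$ and $g=0$ satisfies \eqref{slow} with $\vartheta=2/(\kappa_1+1)$.
\end{proposition}
\begin{proof}
Let $f_1(x)=\frac12\ip{x,Ax}$ with $A=\mathrm{diag}(1,\kappa_1)$. Let $\bar t\ge c_0$ be the largest element of $\{1,\gamma,\dots\}$ not exceeding $2(1-\sigma)$, and put $\bar\beta=\bar t(1+\kappa_1)/2>1$. Choose $x^0$ with $x_1^0=1$ such that the Rayleigh quotient of $A$ at $Ax^0$ is $\bar\beta$, and take $x^{-1}-x^0$ parallel to $Ax^0$.

Then $\beta_1^0=\bar\beta$, and \eqref{armijo} is equivalent to $t\le2(1-\sigma)$. Thus $t_0=\bar t$ and $x^1=(1-\vartheta)(x_1^0,-x_2^0)$. The Rayleigh quotient is unchanged, so this pattern repeats. Since $\bar\beta\le(1+\kappa_1)/2$, we have $\kappa_1|x_2^0|\le1$, and so $u_0^\mu(x^0)\le f_1(x^0)\le1$.

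Finally, $\ip{x^k,d^k}\le-\nm{d^k}^2$ is the Cauchy--Schwarz inequality $\ip{x,A^2x}^2\le\ip{x,Ax}\ip{x,A^3x}$ at $x=x^k$. Lemma \ref{kkt}(ii) supplies the other objectives.
\end{proof}

\subsection{Worst-case complexity}
Let $N(\boldsymbol\kappa,\varepsilon)$ be the supremum, over all problems in $\mathcal C(\boldsymbol\kappa)$ and all runs of BBPGMO, of the first index $k$ with $\nm{x^k-x^*}^2\le\varepsilon\,u_0^\mu(x^0)$. Here $x^*$ is the limit of the run.

\begin{theorem}\label{main}
There are positive constants $c,C,\bar\kappa$, depending only on $\sigma$ and $\gamma$, such that
\[
c\,\kappa_1\kappa_2\log\frac1\varepsilon\le N(\boldsymbol\kappa,\varepsilon)\le C\,\kappa_1\kappa_2\log\frac1\varepsilon
\]
for all $m\ge1$, all $\kappa_1\ge\dots\ge\kappa_m\ge1$ with $\kappa_1\ge\bar\kappa$, and all $\varepsilon\in(0,\frac1{16}]$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{upper}(i). For the lower bound, use Proposition \ref{plane} when it applies and Proposition \ref{zigzag} otherwise. In both cases \eqref{slow} holds with $\vartheta=C_2/(\kappa_1\kappa_2)$ for a constant $C_2$, and $\vartheta\le\frac12$ if $\bar\kappa$ is large. Reaching accuracy $\varepsilon$ then requires $e^{-4k\vartheta}\le4\varepsilon\le\sqrt\varepsilon$, so $k\ge\log(1/\varepsilon)/(8\vartheta)$.
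\end{proof}

\begin{remark}
In these examples $u_0^\mu(x)\ge\frac12\nm x^2$. For large $\kappa_2$, the factor $1-2\gamma\sigma(1-\sigma)/\kappa_1$ conjectured in \cite[Remark 4.3]{CTY} therefore fails, even as an R-linear rate with an arbitrary prefactor.
\end{remark}

\section{Slow convergence with quadratic objectives}\label{s5}
Proposition \ref{plane} uses discontinuous Hessians, a special starting point and a monotone line search. We now show that none of these features is needed for quadratic dependence.

\subsection{A cyclic family of quadratics}
In this section $n=m$, $g=0$, and objectives are indexed modulo $m$. Let $P$ be an orthogonal matrix with $P^m=I$ whose fixed vectors are the multiples of a unit vector $e$, and let $\Pi=I-ee^T$. Given vectors $b_0,z_0,p_0$ with $\ip{b_0,e}>0$ and $z_0\perp e$, put $b_j=P^jb_0$, $z_j=P^jz_0$ and $p_j=P^jp_0$. For $\Lambda\ge0$ and $\eta>0$, define
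\[
B_j=\frac{b_jb_j^T}{\ip{b_0,e}}+\Pi+\Lambda z_{j-1}z_{j-1}^T,\qquad A_j=B_j+\frac1\eta z_jz_j^T,\qquad f_j(x)=\tfrac12\ip{x,A_jx}.
\]
Each $B_j$ is positive definite, and $A_je=b_j$. The matrices $A_j$ have the same spectrum, with condition number $O(1/\eta)$. Since $P$ permutes the objectives, it maps runs to runs.

Suppose that $x^k=\rho(e+\eta\xi)$ with $\rho>0$ and $\xi\perp e$, and that $x^{k-1}-x^k$ is parallel to $w$. Then $\nabla f_j(x^k)=\rho G_j$ and $\beta_j^k=a_j/\eta$, where
\[
G_j=b_j+\ip{z_j,\xi}z_j+\eta B_j\xi,\qquad a_j=\frac{\ip{z_j,w}^2+\eta\ip{w,B_jw}}{\nm w^2}.
\]
Fix an index set $S$ for which $\{b_j\}_{j\in S}$ is linearly independent. Let $v\in\mathrm{span}\{G_j\}_{j\in S}$ solve $\ip{G_j,v}=a_j$ for $j\in S$, and put $W=v/\nm v^2$. Whenever Lemma \ref{kkt}(i) applies, $d^k=-\rho\eta W$. If also $t_k=\tau\eta$, then one iteration followed by $P^{-1}$ multiplies $\rho$ by $1-\eta^2\tau\ip{e,W}$ and replaces $(\xi,w)$ by
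\begin{equation}\label{T}
T_\eta(\xi,w)=\Big(P^{-1}\frac{\xi-\eta\tau\Pi W}{1-\eta^2\tau\ip{e,W}},\ P^{-1}W\Big).
\end{equation}
This formula remains meaningful at $\eta=0$. We set
\[
\tau^*=2(1-\sigma)\ip{p_{-1},B_2p_{-1}},\qquad\tau=\sqrt\gamma\,\tau^* .
\]

\begin{lemma}\label{cyc}
Assume the following.
\begin{itemize}
\item[(a)] $T_0$ fixes $(0,w^*)$, where $w^*$ is a positive multiple of $p_{-1}$. At this point $v$ is a combination of $\{b_j\}_{j\in S}$ with positive coefficients, and $\ip{b_j,v}>a_j$ for $j\notin S$.
\item[(b)] $1$ is not an eigenvalue of $DT_0(0,w^*)$.
\item[(c)] $2\in S$, $\ip{z_2,p_{-1}}=0$ and $\ip{z_2,p_0}=-1$. For each $j\ne2$, either $\ip{z_j,p_{-1}}\ne0$ or $\ip{z_j,p_0}=0$.
\end{itemize}
Then $T_\eta$ has a fixed point $(\xi_\eta,w_\eta)=(0,w^*)+O(\eta)$ that depends smoothly on $\eta$. If $\eta>0$ is small and $\tau\eta$ is a power of $\gamma$, then BBPGMO is described by \eqref{T} near this point, and all inequalities that determine the active set and the stepsize are strict there.
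\end{lemma}
\begin{proof}
The fixed point is given by the implicit function theorem, and (a) justifies the use of Lemma \ref{kkt}(i). Let $R_j$ be the Rayleigh quotient of $A_j$ at $d$, and let $t_j^*=2(1-\sigma)\beta_j/R_j$. Then
\begin{equation}\label{viol}
f_j(x+td)-f_j(x)-\sigma t\ip{\nabla f_j(x),d}\le\tfrac12tR_j(t-t_j^*)\nm d^2,
\end{equation}
with equality for $j\in S$. At the fixed point, $\ip{z_2,w_\eta}^2=O(\eta^2)$ and $W=Pw_\eta$. Hence $\beta_2\to\ip{p_{-1},B_2p_{-1}}/\nm{p_0}^2$ and $\eta R_2\to1/\nm{p_0}^2$, so $t_2^*/\eta\to\tau^*$. As $\tau<\tau^*<\tau/\gamma$, objective 2 accepts $\tau\eta$ and rejects $\tau\eta/\gamma$.

For $j\ne2$, condition (c) shows that either $\beta_j$ has order $1/\eta$ or $R_j=O(1)$. In both cases $t_j^*$ is bounded away from $0$, so objective $j$ accepts $\tau\eta$.
\end{proof}

\subsection{An open set of slow runs}
We make the fixed point attracting. Passing from an attracting orbit of a normalized iteration to an open set of slow runs is also the approach of \cite{LJH} for a single objective.

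\begin{theorem}\label{open}
There is an absolute constant $C$ such that, for arbitrarily large $\kappa$, there are four quadratic forms $f_j$ on $\R^4$ whose Hessians have the same spectrum, contained in $[\frac18,\frac\kappa8]$, a nonempty open set $U$ of pairs $(x^{-1},x^0)$, and a number $\delta>0$ with the following properties.
\begin{itemize}
\item[(i)] Every run of BBPGMO from $U$ satisfies $x_1^{k+1}\ge(1-C/\kappa^2)x_1^k>0$ for all $k$.
\item[(ii)] If $\frac12\ip{x,E_jx}+\ip{l_j,x}$ is added to $f_j$, with $E_j$ symmetric and $\nm{E_j}\le\delta$, the same inequality holds for as long as $\max_j\nm{l_j}\le\delta x_1^k$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $Px=(x_1,-x_2,-x_4,x_3)$, $e=e_1$, $\Lambda=0$, $S=\{0,2\}$ and
\[
b_0=(2,1,5,0),\qquad z_0=(0,-1,0,-1),\qquad p_0=(2,1,1,0).
\]
Then $b_2=(2,1,-5,0)$, $z_2=(0,-1,0,1)$ and $p_{-1}=(2,-1,0,-1)$. On $\mathrm{span}\{e,b_j\}$ the matrix $B_j$ has trace $16$ and determinant $2$, and on the orthogonal complement it is the identity. So the spectrum of $A_j$ lies in $[\frac18,16+\frac2\eta]$, and we may take $\kappa=17/\eta$ for small $\eta$.

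For $j=0,1,2,3$ we have $\ip{z_j,p_{-1}}=2,-1,0,-1$, and $\ip{z_2,p_0}=-1$. This gives (c). At $\eta=0$, $\xi=0$ and $w^*=\frac52p_{-1}$, we find
\[
a=(\tfrac23,\tfrac16,0,\tfrac16),\qquad v=\frac{p_0}{15}=\frac{3b_0+2b_2}{75},\qquad\ip{b_1,v}=\ip{b_3,v}=\tfrac15>\tfrac16,\qquad W=\tfrac52p_0 .
\]
This gives (a). Also $\tau^*=13(1-\sigma)$, so $\tau\ip{e,W}<65$.

Next we compute $X=\partial_\xi W$ and $Y=\partial_wW$ at this point. Since $a_2$ vanishes to second order, $W$ agrees to first order with
\[
\frac1{a_0}\Big(G_0-\frac{\ip{G_0,G_2}}{\nm{G_2}^2}G_2\Big).
\]
Here $\nm{b_2}^2=30$, $\ip{b_0,b_2}=-20$, and $\ip{z_i,b_j}=-1$ for $i,j\in\{0,2\}$. Differentiation gives
\[
X\xi=\tfrac32\ip{z_0,\xi}z_0+\ip{z_2,\xi}z_2+\tfrac1{60}\ip{3z_0+7z_2,\xi}b_2,\qquad Y\omega=\tfrac23(\omega_1+\omega_2+\omega_4)p_0 .
\]
In particular $YP^{-1}y=\frac23(y_1-y_2-y_3)p_0$, so $YP^{-1}Y=0$. Moreover $Xe_3=0$ and
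\begin{align*}
Xe_2&=(-\tfrac13,\tfrac73,\tfrac56,\tfrac12),&YP^{-1}Xe_2&=-\tfrac73p_0,\\
Xe_4&=(\tfrac2{15},\tfrac{17}{30},-\tfrac13,\tfrac52),&YP^{-1}Xe_4&=-\tfrac1{15}p_0 .
\end{align*}
The derivative $DT_0$ is block lower triangular. Its diagonal blocks are $P^{-1}|_{e^\perp}$ and the nilpotent matrix $P^{-1}Y$. Its nonzero eigenvalues are thus $-1$ and $\pm\mathrm i$, and they are simple. This gives (b).

We follow these three eigenvalues as $\eta$ increases. Let $P^{-1}\zeta=\lambda\zeta$ with $\zeta\perp e$. A left eigenvector of $DT_0$ for $\lambda$ is $(\zeta^*,0)$. A right eigenvector is $(\zeta,\omega)$, where $\lambda\omega=P^{-1}(X\zeta+Y\omega)$, and hence $Y\omega=\lambda^{-1}YP^{-1}X\zeta$. The first block row of $DT_\eta(\xi_\eta,w_\eta)$ is
\[
\big(P^{-1}(I-\eta\tau\Pi X),\ -\eta\tau P^{-1}\Pi Y\big)+O(\eta^2).
\]
By first-order perturbation of a simple eigenvalue, $\lambda$ moves to $\lambda(1-\eta\tau\nu_\lambda)+O(\eta^2)$, where
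\[
\nu_\lambda=\zeta^*\big(X\zeta+\lambda^{-1}YP^{-1}X\zeta\big)/\nm\zeta^2 .
\]
Taking $\zeta=e_2$ and $\zeta=e_3\pm\mathrm ie_4$, we obtain
\[
\nu_{-1}=\tfrac{14}3,\qquad\nu_{\pm\mathrm i}=\tfrac{73}{60}\mp\tfrac{\mathrm i}6 .
\]
The real parts are positive, so $DT_\eta(\xi_\eta,w_\eta)$ has spectral radius less than $1$ for small $\eta>0$.

(i) Fix such an $\eta$ with $\tau\eta$ a power of $\gamma$. In a suitable norm, $T_\eta$ maps a small closed ball $\mathcal B$ about the fixed point into its interior. We take $\mathcal B$ so small that the strict inequalities of Lemma \ref{cyc} and $\tau\ip{e,W}<65$ hold on it. Let $U$ consist of the pairs with $x_1^0>0$ and $x^{-1}\ne x^0$ for which
\[
\Big(\frac{\Pi x^0}{\eta x_1^0},\ \nm{w_\eta}\frac{x^{-1}-x^0}{\nm{x^{-1}-x^0}}\Big)\in\mathrm{int}\,\mathcal B .
\]
This set is open and nonempty. Every run from $U$ keeps its state in $\mathcal B$, so $x_1^{k+1}\ge(1-65\eta^2)x_1^k$.

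(ii) After applying $P^{-k}$, rescaling and relabelling, iteration $k$ sees the perturbations $P^{-k}E_{j+k}P^k$ and $P^{-k}l_{j+k}/x_1^k$. Their norms are at most $\delta$. Since $\mathcal B$ is compact, for small $\delta$ the same strict inequalities hold and the perturbed iteration maps $\mathcal B$ into itself. Induction completes the proof.
\end{proof}

\begin{remark}
On the problem in (i), PGMO contracts the squared distance by a factor $1-\Omega(1/\kappa)$ \cite[Theorem 5.3]{TFY23}, so the scaling costs a factor of order $\kappa$. In (ii), if $\delta\le\frac1{16}$, all Pareto solutions have norm at most $16\max_j\nm{l_j}$, since they minimize weighted sums. For each small $\varepsilon$, there is therefore an open set of quadratic problems and starting pairs on which reducing the error by the factor $\varepsilon$ takes $\Omega(\kappa^2\log(1/\varepsilon))$ iterations. In particular, a common minimizer is not needed. We make no claim about the rate after the error has reached the scale of the perturbation.
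\end{remark}

\subsection{Nonmonotone line search}
The max-type search with memory $M$ \cite{GLL,MFY} replaces $F_i(x^k)$ on the right side of \eqref{armijo} by $\max_{0\le l\le\min\{k,M\}}F_i(x^{k-l})$. The case $M=0$ is the Armijo search.

\begin{theorem}\label{nonmono}
Let $M\ge0$, and let $m\ge M+3$ be odd. There is a constant $C=C(m,\sigma,\gamma)$ such that, for arbitrarily large $\kappa$, there are $m$ positive definite quadratic forms on $\R^m$, of condition number at most $\kappa$, and a run of BBPGMO with memory $M$ for which
\[
\nm{x^{k+1}}\ge(1-C/\kappa^2)\nm{x^k}>0\qquad\text{for all }k .
\]
In particular, three quadratics in $\R^3$ suffice for the Armijo search.
\end{theorem}
\begin{proof}
Index the coordinates modulo $m$, and let $\mathbf 1$ be the vector of ones. Take $Pe_j=e_{j+1}$ and $e=\mathbf 1/\sqrt m$, let $S$ contain all indices, and put
\[
b_0=e_0-\frac{\mathbf 1}{m+1},\qquad z_0=\sum_{i=0}^{m-2}(-1)^ie_i,\qquad p_0=e_0+e_1+2\cdot\mathbf 1 .
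\]
Then $\ip{z_j,p_l}$ equals $1$ for $l=j-1$, equals $-1$ for $l=j-2$, and vanishes otherwise. This gives (c). The matrix with columns $b_j$ is symmetric, with inverse $I+\mathbf 1\mathbf 1^T$. At $\eta=0$ and $\xi=0$, therefore, $v=a+\ip{\mathbf 1,a}\mathbf 1$, and its coefficients in the basis $\{b_j\}$ are positive. For $w^*=p_{-1}$ we get $a=(e_0+e_1)/\nm{p_0}^2$ and $W=p_0$. This gives (a).

Again $DT_0$ is block triangular, and its first block $P^{-1}|_{e^\perp}$ does not have the eigenvalue $1$. The second block annihilates $w^*$, by homogeneity. The $a_j$ with $j\ne0,1$ vanish to second order at $w^*$. To first order, then, $W$ is parallel to $e_0+re_1+(1+r)\mathbf 1$ with $r=a_1/a_0$, and the next value of $r$ is $\ip{z_2,W}^2/\ip{z_1,W}^2=r^{-2}$. So the only nonzero eigenvalue of the second block is $-2$, which gives (b).

Lemma \ref{cyc} now provides a run of the monotone method with $t_k=\tau\eta$ and $x^{k+1}=(1-O(\eta^2))Px^k$. It remains to choose $\Lambda$ so that the nonmonotone search also rejects all $t\ge\tau\eta/\gamma$. We rotate and relabel so that the current state is the fixed point. By \eqref{viol}, such a $t$ violates \eqref{armijo} for objective 2 by at least
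\begin{equation}\label{excess}
\Big(\frac{(\gamma^{-1/2}-1)\tau^*}{2\gamma\nm{p_0}^2}+o(1)\Big)\tau\eta\nm{d^k}^2 .
\end{equation}
Here $\tau^*\ge2(1-\sigma)\Lambda$, because $\ip{z_1,p_{-1}}=-1$.

For $1\le l\le\min\{k,M\}$, the number $\beta_2^{k-l}$ is the Rayleigh quotient of $A_2$ at $p_{-l-1}+O(\eta)$. Since $l\le m-3$, the vector $p_{-l-1}$ is orthogonal to $z_1$ and $z_2$. Thus $\beta_2^{k-l}\le\bar B+o(1)$, where $\bar B$ is the norm of $B_2$ for $\Lambda=0$. By convexity and Lemma \ref{kkt}(i), iteration $k-l$ decreases $f_2$ by at most $\tau\eta\beta_2^{k-l}\nm{d^{k-l}}^2$. The reference value therefore exceeds $f_2(x^k)$ by at most
\[
(M\bar B+o(1))\,\tau\eta\nm{d^k}^2 .
\]
This is less than \eqref{excess} if we first fix $\Lambda$ large and then take $\eta$ small.
\end{proof}

\section{A modified scaling rule with linear dependence}\label{s6}
The examples rely on scalings that drop by a large factor after a very short step. We prevent this by limiting their decrease and charging each backtracking to an objective that caused it. If $t_k<1$, let $j_k$ be an objective that rejected $t_k/\gamma$. Otherwise let $j_k$ be arbitrary. Put $\alpha^0=\beta^0$ and
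\begin{equation}\label{rule}
\alpha_i^{k+1}=\begin{cases}\max\{\beta_i^{k+1},\,2^{-1/m}\alpha_i^k/t_k\},&i=j_k,\\ \max\{\beta_i^{k+1},\,2^{-1/m}\alpha_i^k\},&i\ne j_k.\end{cases}
\end{equation}
The rule needs no extra evaluations and no knowledge of $\mu_i$ or $L_i$. Its analysis adapts Nesterov's counting argument for adaptive Lipschitz estimates \cite{Nes} to the product of the scalings.

\begin{theorem}\label{repair}
Let the scalings be given by \eqref{rule}, and let $D=\sum_{i\in[m]}\log(\kappa_i/c_0)$. Then the iterates converge to a Pareto solution $x^*$, and
\[
\nm{x^k-x^*}^2\le\frac{10}\sigma\exp\Big(-\frac{\sigma c_0(k-D)}{2\kappa_1}\Big)u_0^\mu(x^0).
\]
\end{theorem}
\begin{proof}
If $t_k<1$, Lemma \ref{basic}(ii) gives $\alpha_{j_k}^k/t_k\le L_{j_k}/c_0$. By induction, $\mu_i\le\alpha_i^k\le L_i/c_0$, so $\Gamma_k\le\kappa_1/c_0$. By \eqref{rule}, $\prod_i\alpha_i^{k+1}\ge(2t_k)^{-1}\prod_i\alpha_i^k$, and hence $\sum_{s<k}\log(2t_s)\ge-D$. Since $2t\ge1+\log(2t)$, we get $\sum_{s<k}t_s\ge(k-D)/2$. Now apply Lemma \ref{lyap}.
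\end{proof}

\section{Conclusions}
Separate Barzilai-Borwein scalings remove the effect of the units in which the objectives are measured. Combined with a common line search, however, they couple the two worst-conditioned objectives, and the worst-case complexity has exact order $\kappa_1\kappa_2\log(1/\varepsilon)$. The effect occurs on open sets of quadratic problems, survives a nonmonotone search of fixed memory, and is removed by rule \eqref{rule}. Two questions remain.
\begin{itemize}
\item Our two-objective example is piecewise quadratic, and our quadratic examples have at least three objectives. We do not know the complexity for exactly two quadratics with $g=0$.
\item All results here are worst-case statements, and we report no experiments. It would be useful to know how often the slow regime arises in applications, and whether \eqref{rule} retains the practical speed reported in \cite{CTY}.
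\end{itemize}

\end{document}
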